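\documentclass[oneside,reqno]{amsart}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\hs}{\mathrm{hs}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[The DSFF via an exact Gaussian identity]{The dissipative spectral form factor of i.i.d.\ matrices via an exact Gaussian identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cipolloni and Grometto derived the asymptotics of the dissipative spectral form factor of real and complex i.i.d.\ matrices, with finite moments of all orders, from the central limit theorem for non-Hermitian linear statistics. Under the same assumptions we prove the required mean and variance estimates directly, without that theorem and without coupling Dyson Brownian motions. The main tool is an exact formula for the Gaussian average of a log-determinant. We recover their asymptotic formula, with two coefficients corrected, for times $|\tau|\le N^{2/7}$, except when $|\tau|$ exceeds a small power of $N$ and lies in a shrinking interval around a zero of the Bessel function $J_1$. On these intervals our argument, like the original one, gives only an additive error bound.
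\end{abstract}

\maketitle

\section{Introduction}

The evolution of an open quantum system is generated by a non-Hermitian operator. When the system is chaotic, the spectrum is expected to resemble that of a Ginibre matrix \cite{GHS}. Li, Prosen and Chan \cite{LPC} proposed to test this with the \emph{dissipative spectral form factor} (DSFF). For an $N\times N$ random matrix $X$ with eigenvalues $\sigma_j=x_j+iy_j$, and a complex time $\tau=t+is$, it is
\begin{equation}\label{eq:K}
K(\tau):=\frac{\E|S_\tau|^2}{N^2}=\frac{|\E S_\tau|^2+\Var\, S_\tau}{N^2},\qquad S_\tau:=\sum_{j=1}^N e^{i(tx_j+sy_j)} .
\end{equation}
They computed $K$ for the complex Ginibre ensemble. The elliptic Ginibre ensemble is treated in \cite{ABO}.

For general i.i.d.\ entries, the asymptotics of $K$ is the main result of Cipolloni and Grometto \cite[Theorem 1]{CG}. They evaluate, for a plane wave, the mean and variance in the central limit theorem of Cipolloni, Erd\H{o}s and Schr\"oder \cite{CESc,CESr}, which extends the Gaussian result of Rider and Vir\'ag \cite{RV}. The probabilistic difficulty lies entirely in that theorem. One has to show that the smallest singular values of $X-z$ and $X-w$ are almost independent, and this is done by coupling weakly correlated Dyson Brownian motions. Real matrices require a further analysis of these dynamics \cite{CESr}. The recent work \cite{CEK} on eigenvalue counts in the bulk obtains much finer decorrelation estimates, again through the relaxation of Dyson Brownian motion.

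The aim of this paper is a short proof of the mean and variance estimates behind \cite[Theorem 1]{CG}, for real and complex entries together (see Assumption~\ref{ass}). They give the DSFF up to a factor $1+o(1)$ for $|\tau|\le N^{2/7}$, outside short intervals around large zeros of $J_1$. The statement in \cite{CG} includes these intervals, but neither its proof nor ours covers them; see Remark~\ref{rem:range}.

In place of the dynamics we use one identity. Let $\Gamma$ be a complex Ginibre matrix, let $A$ be deterministic with squared singular values $a_i$, and let $\xi_i$ be independent exponential variables of mean one. Then, for $u>0$,
\begin{equation}\label{eq:exact}
\E\log|\det(A+\sqrt u\,\Gamma)|^2=\E\max_{r\ge0}\Big\{\sum_{i=1}^N\xi_i\log(r+a_i)-\frac{Nr}{u}\Big\}.
\end{equation}
In our application the maximizer is almost deterministic. Averaging over a small Gaussian perturbation therefore turns the log-determinant into a regularized one, which does not see individual singular values. We add independent complex perturbations at $z$ and at $w$, also when $X$ is real, apply \eqref{eq:exact}, and then remove $X$ by interpolation. Apart from the classical joint density of the singular values of $A+\sqrt u\,\Gamma$, the only random matrix results we quote are those in Fact~\ref{fact}. Each of them concerns a single shift $z$.

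Several ingredients are borrowed. The reduction to log-determinants is Girko's \cite{Gir}. Adding a small Gaussian component, and controlling the dependence between two shifts by singular vector overlaps and a two-resolvent equation, follows \cite{CESc,CESr}. Here a crude second moment bound on that equation suffices. Cumulant expansion and Gaussian interpolation are used as in \cite{KKP,LP}. Moving the regularization along a characteristic is also standard; see \cite{CESm,CL} for this model. Other exact formulas for deformed Ginibre matrices appear in \cite{GG,Fyo}. We derive \eqref{eq:exact} from the density in \cite{KO}, and we do not know of an earlier statement of it.

\subsection{Notation and Conventions}
We write $\D$ for the open unit disk, $\Omega:=\{|z|\le4\}$, and $d^2z$ for area measure. The Bessel functions of the first kind are denoted by $J_k$, and removable singularities are filled in by continuity. A complex Ginibre matrix has independent standard complex Gaussian entries divided by $\sqrt N$. The relation $A\lesssim B$ means $A\le CB$, with $C$ independent of $N$ and $\tau$, and $\|\cdot\|_2$ is the norm of $L^2(\Prob)$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$, uniformly in the parameters.

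\section{Main Results}

We work under the hypotheses of \cite{CG}.

\begin{assumption}\label{ass}
The entries of $X$ are independent copies of $N^{-1/2}\chi$, where $\E\chi=0$, $\E|\chi|^2=1$, and all moments of $\chi$ are finite. Either $\chi$ is real ($\beta=1$), or $\chi$ is complex with $\E\chi^2=0$ ($\beta=2$).
\end{assumption}

Put $\gamma:=\E\chi^2=2/\beta-1$ and $\kappa_4:=\E|\chi|^4-2-\gamma$. For $\tau=t+is=|\tau|e^{i\theta}$ define
\begin{align*}
e(\tau)&:=\frac{2J_1(|\tau|)}{|\tau|}-\frac{|\tau|J_1(|\tau|)}{4N}+\frac{2\kappa_4J_3(|\tau|)}{N|\tau|}\\
&\qquad+\frac{\gamma}{N}\Big(\frac1{4\pi}\int_\D\frac{e^{itx}(1-\cos sy)}{y^2}\,dx\,dy-J_0(|\tau|)+\frac{J_0(t)+\cos t}{2}\Big),\\
v(\tau)&:=\frac{|\tau|^2}{4}+\kappa_4\Big(\frac{2J_1(|\tau|)}{|\tau|}-J_0(|\tau|)\Big)^2\\
&\qquad+\frac12\sum_{k\in\mathbf Z}|k|(1+\gamma\cos2k\theta)J_k(|\tau|)^2+\gamma\,\frac{t^2-s^2}{4s}J_1(2s).
\end{align*}

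\begin{theorem}\label{thm}
Under Assumption~\ref{ass} there is $c>0$ such that, for all $\tau\in\mathbf C$,
\begin{equation}\label{eq:add}
|\E S_\tau-Ne(\tau)|\lesssim \frac{1+|\tau|^2}{N^{c}},\qquad |\Var\,S_\tau-v(\tau)|\lesssim \frac{(1+|\tau|^2)^2}{N^{2c}}.
\end{equation}
Moreover,
\begin{equation}\label{eq:mult}
K(\tau)=\Big[e(\tau)^2+\frac{v(\tau)}{N^2}\Big]\big(1+O(N^{-c/2})\big)
\end{equation}
uniformly over all $\tau$ such that
\begin{equation}\label{eq:range}
|\tau|\le N^{c/2}\qquad\text{or}\qquad |J_1(|\tau|)|\ge|\tau|^3N^{-1-c/2}.
\end{equation}
\end{theorem}

\begin{remark}[The range of times]\label{rem:range}
Condition \eqref{eq:range} includes every fixed $\tau$, also at the zeros of $J_1$, where the lower order terms determine $K$. If $|\tau|\le N^{2/7}$, the condition can fail only when $|\tau|>N^{c/2}$ and $|\tau|$ is within $O(|\tau|^{7/2}N^{-1-c/2})\le O(N^{-c/2})$ of a zero of $J_1$. We do not prove \eqref{eq:mult} on these intervals.

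In \cite{CG} the formula is stated for all $|\tau|\ll N^{2/7}$, and is deduced from bounds of the form \eqref{eq:add} with an unspecified small exponent \cite[Lemma 1 and Section 3.1]{CG}. At a large zero of $J_1$ the main term $N^2e^2+v$ has order $|\tau|^2$, so that deduction leaves such intervals open as well. Up to the value of $c$, Theorem~\ref{thm} is what the argument of \cite{CG} establishes.
\end{remark}

\begin{remark}[Two corrections]
Our $e$ and $v$ differ in two places from those in the arXiv version of \cite{CG}. Both changes matter at the zeros of $J_1$. First, the coefficient of $J_3$ is $2\kappa_4$ rather than $4\kappa_4$, because $\int_\D e^{i(tx+sy)}(2|z|^2-1)\,d^2z=-2\pi J_3(|\tau|)/|\tau|$. Second, the weight in the series is $\frac12(1+\gamma\cos2k\theta)$. For $\beta=2$ this agrees with \cite[Lemma 1]{CG}. As a check, the quadratic part of $v$ at $\tau=0$ is $|\tau|^2/2$ for $\beta=2$ and $t^2$ for $\beta=1$, which is the variance of $t\Re\Tr X+s\Im\Tr X$.
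\end{remark}

\section{Asymptotics of the DSFF: Proof of Theorem~\ref{thm}}

Let $f$ be $e^{i(tx+sy)}$ times a fixed smooth radial cutoff, which equals one for $|z|\le3$ and is supported in $\Omega$. Then $\sup|\Delta f|\lesssim1+|\tau|^2$. Since $\|X\|\le3$ w.o.p.\ (Fact~\ref{fact} below), we may replace $S_\tau$ by
\begin{equation}\label{eq:girko}
\sum_jf(\sigma_j)=\frac1{4\pi}\int_\Omega\Delta f(z)L_z\,d^2z,\qquad L_z:=\log|\det(X-z)|^2 .
\end{equation}
To describe the first two moments of $L_z$, set
\[
\rho_z:=\sqrt{(1-|z|^2)_+},\qquad \zeta_z:=\frac{z}{\max(1,|z|^2)},\qquad d_q(z,w):=|1-q\zeta_z\bar\zeta_w|^2-q^2\rho_z^2\rho_w^2 .
\]
Note that $d_1(z,w)=|z-w|^2$ on $\D^2$. Let $U(z):=|z|^2-1$ in $\D$ and $U(z):=\log|z|^2$ elsewhere. The following proposition is proved in Section~\ref{sec:log}.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass}, the formulas
\begin{align}
\E L_z&\simeq NU(z)+\tfrac12\mathbf 1_\D(z)+\tfrac\gamma2\log d_1(z,\bar z)-\tfrac12\kappa_4\rho_z^4,\label{eq:mean}\\
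\Cov(L_z,L_w)&\simeq-\log d_1(z,w)-\gamma\log d_1(z,\bar w)+\kappa_4\rho_z^2\rho_w^2\label{eq:cov}
\end{align}
hold with errors $O(N^{-2c})$ in $L^1(\Omega)$ and $L^1(\Omega^2)$ respectively, for some $c>0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm}]
Inserting Proposition~\ref{prop} into \eqref{eq:girko} produces the errors in \eqref{eq:add}. To evaluate the main terms we use $\Delta f=-|\tau|^2f$ on $\D$, and Sonine's integral
\begin{equation}\label{eq:sonine}
\int_\D\rho_z^{2n}f(z)\,d^2z=\pi\, n!\,(2/|\tau|)^{n+1}J_{n+1}(|\tau|).
\end{equation}
Since $\Delta U=4\cdot\mathbf 1_\D$, the cases $n=0,2$ give the first line of $e$. The second line is computed in Section~\ref{sec:real}. The case $n=1$ gives the $\kappa_4$ term of $v$, because
\[
I(f):=\frac1{4\pi}\int\rho_z^2\Delta f\,d^2z=-J_2(|\tau|)=J_0(|\tau|)-\frac{2J_1(|\tau|)}{|\tau|}.
\]

For the other terms of $v$ we claim that, for smooth $f_1,f_2$ supported in $\Omega$,
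\begin{equation}\label{eq:Q}
\begin{split}
Q(f_1,f_2)&:=-\frac1{16\pi^2}\iint\Delta f_1(z)\overline{\Delta f_2(w)}\log d_1(z,w)\,d^2z\,d^2w\\
&\phantom{:}=\frac1{4\pi}\int_\D\nabla f_1\cdot\overline{\nabla f_2}\,d^2z+\frac12\sum_k|k|\hat f_1(k)\overline{\hat f_2(k)},
\end{split}
\end{equation}
where the hats denote Fourier coefficients on $\partial\D$. By polarization we may take $f_1=f_2$. Write
\[
-\log d_1(z,w)=\mathbf 1_{\D^2}\log\Big|\frac{1-z\bar w}{z-w}\Big|^2+\sum_{k\ge1}\frac{\zeta_z^k\bar\zeta_w^k+\bar\zeta_z^k\zeta_w^k}{k}.
\]
The first kernel is $4\pi$ times the Dirichlet Green function of $\D$. If $h$ is the harmonic extension of $f_1|_{\partial\D}$, it therefore contributes
\[
\frac1{4\pi}\int_\D|\nabla(f_1-h)|^2=\frac1{4\pi}\int_\D|\nabla f_1|^2-\frac12\sum_k|k||\hat f_1(k)|^2 .
\]
The function $\zeta_z^k$ is continuous and harmonic off $\partial\D$, and its radial derivative jumps by $-2kz^k$ there. Hence $\frac1{4\pi}\int\zeta_z^k\Delta f_1=-k\hat f_1(-k)$, and the series contributes $\sum_k|k||\hat f_1(k)|^2$. This proves \eqref{eq:Q}.

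With $\tilde f(z):=f(\bar z)$, the main term of the variance is $Q(f,f)+\gamma Q(f,\tilde f)+\kappa_4|I(f)|^2$. On $\D$ we have $|\nabla f|^2=|\tau|^2$ and $\nabla f\cdot\overline{\nabla\tilde f}=(t^2-s^2)e^{2isy}$. The Fourier coefficients of $f$ and $\tilde f$ are $i^kJ_k(|\tau|)e^{\mp ik\theta}$. By \eqref{eq:sonine} and \eqref{eq:Q}, the main term is thus $v(\tau)$. This proves \eqref{eq:add}.

For \eqref{eq:mult} we need a lower bound on $v$. Let $f_\circ:=f$ if $\beta=2$, and $f_\circ:=(f+\tilde f)/2$ if $\beta=1$. Then $v=\frac2\beta Q(f_\circ,f_\circ)+\kappa_4|I(f_\circ)|^2$. Integration by parts and Cauchy--Schwarz give $|I(f_\circ)|^2\le\frac1{8\pi}\int_\D|\nabla f_\circ|^2$, while $\kappa_4\ge-2/\beta$. Hence $v\ge\frac1{4\pi\beta}\int_\D|\nabla f_\circ|^2$. The integrand is $|\tau|^2$ or $t^2\cos^2sy+s^2\sin^2sy$, so $v\gtrsim|\tau|^2$ for $|\tau|\ge1$.

Also $Ne=2NJ_1(|\tau|)/|\tau|+O(1+|\tau|)$, because $\int_{\mathbf R}(1-\cos sy)y^{-2}dy=\pi|s|$. For all $\tau$ and large $N$ we conclude that
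\[
\Sigma:=(N^2e^2+v)^{1/2}\gtrsim1+|\tau|+N|J_1(|\tau|)|/|\tau| .
\]
By \eqref{eq:K} and \eqref{eq:add}, the relative error in \eqref{eq:mult} is $O(\varepsilon+\varepsilon^2)$ with $\varepsilon:=N^{-c}(1+|\tau|^2)/\Sigma$. Either condition in \eqref{eq:range} gives $\varepsilon\lesssim N^{-c/2}$.
\end{proof}

\subsection{The additional term in the real case}\label{sec:real}
The function $H(z):=\frac12\log d_1(z,\bar z)$ equals $\log|2y|$ in $\D$ and $\log|1-z^{-2}|$ outside. To compute $\int H\Delta f$ we may replace $f$ by its even part in $y$. Let $\oint$ denote the integral over $\partial\D$ with respect to arc length.

For $z=re^{i\phi}$ and $r\downarrow1$, the function $r\partial_rH=2\sum_{j\ge1}r^{-2j}\cos2j\phi$ converges weakly to $\pi(\delta_0+\delta_\pi)-1$. Green's formula gives
\[
\int_{\mathbf C\setminus\D}H\Delta f=\pi\big(f(1)+f(-1)\big)-\oint f-\oint H\partial_rf,
\qquad
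\int_\D H\Delta f=\oint H\partial_rf-\int_\D\frac{\partial_yf}{y}.
\]
In the last integral write $\partial_yf=\partial_y(f(z)-f(x))$ and integrate by parts in $y$. Adding the two regions, we get
\[
\frac1{4\pi}\int H\Delta f=\frac1{4\pi}\int_\D\frac{f(x)-f(z)}{y^2}\,d^2z-\frac1{2\pi}\oint f+\frac1{2\pi}\int_{-1}^1\frac{f(x)\,dx}{\sqrt{1-x^2}}+\frac{f(1)+f(-1)}4 .
\]
For $f=e^{itx}\cos sy$ this is the coefficient of $\gamma/N$ in $e(\tau)$.

\section{Moments of the log-determinant: Proof of Proposition~\ref{prop}}\label{sec:log}

Fix a sufficiently small $\delta>0$, and put
\[
\eta_0:=N^{-1-\delta},\qquad q_*:=1-N^{-9/10}.
\]
We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le N^{C\delta}B$ w.o.p.\ for some $C$ independent of $\delta$. The variables to which we apply such bounds have polynomially bounded moments. We may therefore pass between bounds w.o.p.\ and moment bounds, and integrate them over parameters.

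A point $z\in\Omega$ is \emph{good} if its distances to $\partial\D$ and to $\mathbf R$ are at least $N^{-\delta}$. A pair $(z_1,z_2)$ of good points is \emph{good} if $|z_1-z_2|$ and $|z_1-\bar z_2|$ are at least $N^{-\delta}$. The remaining points and pairs have measure $O(N^{-\delta})$.

For a matrix $Y$ with singular values $\lambda_1\le\dots\le\lambda_N$, and for $\eta>0$, let
\[
\Phi(Y,\eta):=\log\det(YY^*+\eta^2),\quad
G:=\begin{pmatrix}-i\eta&Y\\Y^*&-i\eta\end{pmatrix}^{-1},\quad
g(\eta):=\frac1N\sum_i\frac{\eta}{\lambda_i^2+\eta^2}.
\]
Then $\partial_\eta\Phi=2Ng$. The blocks of $G$ satisfy $G^{11}=i\eta(YY^*+\eta^2)^{-1}$, $G^{21}=(G^{12})^*=Y^*(YY^*+\eta^2)^{-1}$, and $\Tr G^{11}=\Tr G^{22}=iNg$. We identify $2\times2$ matrices with matrices having four scalar blocks, and put $Z:=\left(\begin{smallmatrix}0&z\\\bar z&0\end{smallmatrix}\right)$.

\begin{fact}\label{fact}
Let $\Xi=\sqrt q\,X+\sqrt{\nu-q}\,\Gamma$, where $\Gamma$ is an independent complex Ginibre matrix, $0\le q\le\nu$, and $\frac12\le\nu\le1$. Let $z\in\Omega$ and $Y=\Xi-z$.
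\begin{enumerate}
\item[(i)] Let $N^{-2}\le\eta\le N^2$, and let $\omega>0$ solve $\omega-\nu\omega/(\omega^2+|z|^2)=\eta$. For every $\epsilon>0$, w.o.p.,
\[
\max_{x,y}\big|(G+(Z+i\omega)^{-1})_{xy}\big|\le\frac{N^\epsilon}{\sqrt{N\eta}}+\frac{N^\epsilon}{N\eta},\qquad
\Big|g(\eta)-\frac{\omega}{\omega^2+|z|^2}\Big|\le\frac{N^\epsilon}{N\eta}.
\]
\item[(ii)] We have $\|\Xi\|\le3$ w.o.p. If $|z|\ge1+N^{-\delta}$, then $\lambda_1\ge N^{-2\delta}$ w.o.p.
\item[(iii)] Let $q\ge\frac12$. Then $\Prob(\lambda_1\le x/N)\lesssim x$ for $N^{-1/4}\le x<1$. For every $D$ there is $B$ such that $\Prob(\lambda_1\le N^{-B})\lesssim N^{-D}$.
\end{enumerate}
\end{fact}

Part (i) is the local law of \cite[Theorem 5.2]{AEK1} and \cite[Theorem 5.2]{AEK2}, extended to small $\eta$ as in \cite[Appendix A]{CESe}. It needs no density and no condition on $\E\Xi_{ab}^2$. Part (ii) is the absence of outliers \cite[Theorem 4.7]{AEKN}, since the limiting singular value density has a gap of size $\gtrsim(|z|-1)^{3/2}$ at zero \cite{BYY}. Part (iii) consists of \cite[Theorem 1.1]{JS} and \cite[Theorem 2.1]{TV}, the latter applied conditionally on $\Gamma$.

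We now define the interpolation. Take $z_1,z_2\in\Omega$, write $\rho_k=\rho_{z_k}$, and let $\Gamma_1,\Gamma_2$ be complex Ginibre matrices, independent of each other and of $X$. For $\alpha\in\{\frac12,1\}$ and $q\in[0,1]$ put $\nu:=q+\alpha(1-q)$ and
\begin{equation}\label{eq:path}
\begin{gathered}
\Xi_k:=\sqrt q\,X+\sqrt{\alpha(1-q)}\,\Gamma_k,\qquad Y_k:=\Xi_k-z_k,\qquad \eta_k:=(1-\nu)\rho_k+\eta_0,\\
\Psi_k=\Psi_k(\alpha,q):=\Phi(Y_k,\eta_k)-N(1-\nu)\rho_k^2 .
\end{gathered}
\end{equation}
We use two paths, each with a scale $\ell$:
\[
\text{\emph{short path:} }\ \alpha=1,\ q\in[q_*,1],\ \ell:=1/N;\qquad
\text{\emph{long path:} }\ \alpha=\tfrac12,\ q\in[0,q_*],\ \ell:=1-q .
\]
The proposition follows from three lemmas, whose proofs are postponed. The first regularizes the logarithm, the second follows the moments along each path, and the third joins the paths.

\begin{lemma}\label{lem:reg}
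In the setting of Fact~\ref{fact}(i), $\Phi(Y,\eta)$ is w.o.p.\ within $N^\epsilon$ of a number depending only on $N,\nu,z,\eta$. If $\nu=1$ and $q\ge\frac12$, then
\[
\int_\Omega\E\big|\Phi(\Xi-z,\eta_0)-\log|\det(\Xi-z)|^2\big|^2\,d^2z\lesssim N^{-\delta/3}.
\]
\end{lemma}

\begin{lemma}\label{lem:der}
Let $z_1$, respectively $(z_1,z_2)$, be good. Put $\mathcal E_\ell:=N^{-1}\ell^{-2}+N^{-1/3}\ell^{-1}$. On the long path,
\begin{align*}
\partial_q\E\Psi_1&=\tfrac\gamma2\partial_q\log d_q(z_1,\bar z_1)-\kappa_4q\rho_1^4+O_\prec(\mathcal E_\ell),\\
\partial_q\Cov(\Psi_1,\Psi_2)&=-\partial_q\log d_q(z_1,z_2)-\gamma\,\partial_q\log d_q(z_1,\bar z_2)+2\kappa_4q\rho_1^2\rho_2^2+O_\prec(\mathcal E_\ell).
\end{align*}
On the short path both derivatives are $O_\prec(N^{5/6})$.
\end{lemma}

\begin{lemma}\label{lem:join}
Let $\Gamma$ be a further independent complex Ginibre matrix.
\begin{enumerate}
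\item[(a)] Let $z_k$ be good, $(\alpha,q)=(\frac12,q_*)$, and $u:=(1-q_*)/2$. Then
\[
\big\|\E_\Gamma\log|\det(Y_k+\sqrt u\,\Gamma)|^2-\Psi_k-\tfrac12\mathbf 1_\D(z_k)\big\|_2\lesssim N^{-\delta}.
\]
\item[(b)] The difference $\E\log|\det(\Gamma-z)|^2-NU(z)-\frac12\mathbf 1_\D(z)$ is $O(1)$ on $\Omega$, and $O(N^{-\delta})$ at good points.
\end{enumerate}
\end{lemma}

We also record that, for good points with $|z-w|\ge N^{-\delta}$,
\begin{equation}\label{eq:dlow}
d_q(z,w)\gtrsim N^{-2\delta},\qquad 0\le q\le1 .
\end{equation}
Indeed, on $\D^2$ we have $d_q=q|z-w|^2+(1-q)(1+q-q|z|^2-q|w|^2)\ge q|z-w|^2+(1-q)^2$. Elsewhere $\rho_z\rho_w=0$ and $|\zeta_z\zeta_w|\le(1+N^{-\delta})^{-1}$.

\begin{proof}[Proof of Proposition~\ref{prop}]
First restrict to good points and pairs, and let $\simeq$ denote equality up to $O(N^{-\delta/7})$ in $L^1$. Write $\mathcal C(\alpha,q):=\Cov(\Psi_1,\Psi_2)$. We claim that
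\[
\Cov(L_{z_1},L_{z_2})\simeq\mathcal C(1,1)\simeq\mathcal C(1,q_*)\simeq\mathcal C(\tfrac12,q_*).
\]
The first step is Lemma~\ref{lem:reg} with Cauchy--Schwarz. The second is Lemma~\ref{lem:der}, since $(1-q_*)N^{5/6}=N^{-1/15}$. For the third, use Lemma~\ref{lem:reg} to return to log-determinants at $(1,q_*)$. In law, the two matrices there arise from those at $(\frac12,q_*)$ by adding independent copies of $\sqrt u\,\Gamma$. By conditional independence, the covariance of the log-determinants equals that of their conditional means. These are given by Lemma~\ref{lem:join}(a).

Now integrate Lemma~\ref{lem:der} along the long path. We have $\mathcal C(\frac12,0)=0$ by independence, $d_0=1$, and $\int_0^{q_*}\mathcal E_{1-q}\,dq\lesssim N^{-1/10}$. By \eqref{eq:dlow}, the endpoint $q_*$ may be replaced by $1$ in the result. This gives \eqref{eq:cov}.

The same steps give
\[
\E L_{z_1}\simeq\E\Psi_1(\tfrac12,0)+\tfrac12\mathbf 1_\D(z_1)+\tfrac\gamma2\log d_1(z_1,\bar z_1)-\tfrac12\kappa_4\rho_1^4 .
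\]
The first two terms do not depend on the law of $\chi$. To identify their sum, take $X$ to be complex Ginibre, so that $\gamma=\kappa_4=0$, and apply Lemma~\ref{lem:join}(b). This gives \eqref{eq:mean}.

Finally consider the excluded sets, which have measure $O(N^{-\delta})$. By Lemma~\ref{lem:reg} we may replace $L_z$ by $\Phi(X-z,\eta_0)$, and likewise for $\Gamma$. The covariances are then $O(N^{2\epsilon})$, and the means differ from the Ginibre ones by $O(N^\epsilon)$. Apart from $NU$, the main terms in \eqref{eq:mean} and \eqref{eq:cov} are fixed square integrable functions. With Lemma~\ref{lem:join}(b), the excluded sets thus contribute $O(N^{-\delta/7})$. We may take $c=\delta/14$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
The first claim follows from Fact~\ref{fact}(i) and
\[
\Phi(Y,\eta)=4N\log N-2N\int_\eta^{N^2}g(y)\,dy+O(N^{-3}\|Y\|^2).
\]
The difference in the second claim is $F:=\sum_i\log(1+\eta_0^2/\lambda_i^2)$. Fact~\ref{fact}(i) at $\eta=1/N$ gives $\sum_i(1+N^2\lambda_i^2)^{-1}\lesssim N^\epsilon$ w.o.p. We compare the two sums term by term. If $\lambda_1\ge N^{-1-\delta/2}$, we get $F\lesssim N^{\epsilon-\delta}$. If $N^{-B}\le\lambda_1<N^{-1-\delta/2}$, we get $F\lesssim N^\epsilon\log N$, and this event has probability $O(N^{-\delta/2})$. The event $\lambda_1<N^{-B}$ is negligible for large $B$, by Fact~\ref{fact}(iii) and Cauchy--Schwarz with respect to $d^2z\otimes\Prob$. Here we use $\int_\Omega\E F^4\,d^2z\le N^C$, which holds because $\log^4|z|$ is locally integrable.
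\end{proof}

\subsection{Gaussian averages}

\begin{proof}[Proof of \eqref{eq:exact}]
By continuity we may assume that the $a_i$ are positive and distinct. Put $y=u/N$, and call the left side $h(y)$. Let $w_i$ be independent circular complex Gaussians with means $\sqrt{a_i}$ and variance $y$. Let $p_y(a_i,\cdot)$ be the density of $x_i:=|w_i|^2$, and let $V$ be the Vandermonde determinant. The squared singular values of $A+\sqrt u\,\Gamma$ have the joint density $V(x)\det[p_y(a_i,x_j)]/(N!\,V(a))$; see \cite{KO}. Hence
\[
V(a)h(y)=\E\Big[V(x)\sum_i\log x_i\Big].
\]
By the heat equation, $\partial_y$ acts inside the expectation as $\sum_j\partial_{w_j}\partial_{\bar w_j}$, in the sense of distributions. On polynomials in $x$ this operator is $\sum_j(x_j\partial_{x_j}^2+\partial_{x_j})$. Both it and $\sum_j\partial_{x_j}$ annihilate $V$, because they preserve antisymmetry and lower the degree. In the product rule the cross terms add up to $2\sum_i\partial_{x_i}V=0$. Only $\partial_w\partial_{\bar w}\log|w|^2=\pi\delta_0$ remains, so
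\[
V(a)h'(y)=\sum_i\frac{e^{-a_i/y}}{y}\,\E\big[V(x)|_{x_i=0}\big].
\]

Define monic polynomials by $Q_k(|w|^2):=e^{-y\partial_w\partial_{\bar w}}|w|^{2k}$. They satisfy
\[
\E Q_k(x_j)=a_j^k,\qquad Q_k(0)=(-y)^kk!=\frac1y\int_0^\infty(-r)^ke^{-r/y}\,dr .
\]
Write $V(x)=\det[Q_{k-1}(x_j)]$ and take expectations row by row. This replaces $x_j$ by $a_j$ for $j\ne i$, and $x_i$ by $-r$ under the integral. Therefore
\[
h'(y)=\frac1{y^2}\int_0^\infty\sum_ie^{-(r+a_i)/y}\prod_{j\ne i}\frac{r+a_j}{a_j-a_i}\,dr
=\frac1{y^2}\int_0^\infty\Prob\Big(\sum_i\frac{\xi_i}{r+a_i}>\frac1y\Big)\,dr .
\]
The last step is the tail formula for a sum of independent exponential variables with distinct rates $r+a_i$. Integrating in $y$ gives
\[
h(y)=\sum_i\log a_i+\E\int_0^\infty\Big(\sum_i\frac{\xi_i}{r+a_i}-\frac1y\Big)_+dr .
\]
The expression in parentheses decreases in $r$. The integral is therefore the maximum over $r\ge0$ of its primitive $\sum_i\xi_i\log(1+r/a_i)-r/y$. Since $\E\xi_i=1$, this is \eqref{eq:exact}.
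\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:join}]
(a) Drop the index $k$, so that $\eta=u\rho+\eta_0$. Put $b_i:=\eta^2/(\eta^2+\lambda_i^2)$ and $n:=N\eta^2/u=Nu\rho^2+O(N^{-\delta})$. Substituting $r=\eta^2(1+x)$ in \eqref{eq:exact} gives
\[
\E_\Gamma\log|\det(Y+\sqrt u\,\Gamma)|^2=\Phi(Y,\eta)-n+\E_\xi\max_{x\ge-1}\phi(x),\qquad \phi(x):=\sum_i\xi_i\log(1+b_ix)-nx .
\]
Here $\Phi(Y,\eta)-n=\Psi+O(N^{-\delta})$, and $\phi$ is concave with $\phi(0)=0$. With $S:=\sum_i\xi_i$ we always have $0\le\max\phi\le n+S\log(1+S/n)$. It thus suffices to estimate the maximum w.o.p.

If $z\notin\D$, Fact~\ref{fact}(ii) gives $\sum_i\xi_ib_i\prec un$. Hence $-n\le\phi'(0)\le0$, and $\max\phi\le n\lesssim N^{-\delta}$.

Let $z\in\D$. By Fact~\ref{fact}(i) and the elementary bound \eqref{eq:omega} below, $g(\eta)$ and $g(2\eta)$ both equal $\rho+O_\prec(N^{-1/10})$. Consequently $\sum_ib_i-n=N\eta(g(\eta)-\eta/u)\prec1$. Moreover,
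\[
B:=\sum_ib_i^2\ge\frac{N\eta}{3}\Big(g(\eta)-\frac12g(2\eta)\Big),\qquad\text{so}\qquad B^{-1}\prec N^{-1/10}.
\]
Concentration for sums of independent variables gives $\phi'(0)\prec\sqrt B$ and $\sum_i\xi_ib_i^2=B+O_\prec(\sqrt B)$. For $|x|\le\frac12$ we obtain
\[
\phi(x)=\phi'(0)x-\tfrac12Bx^2\big(1+O_\prec(B^{-1/2})+O(|x|)\big).
\]
By concavity the maximizer is $O_\prec(B^{-1/2})$, and $\max\phi=\phi'(0)^2/(2B)+O_\prec(B^{-1/2})$. Since $\E_\xi\phi'(0)^2=B+O_\prec(1)$, we conclude that $\E_\xi\max\phi=\frac12+O_\prec(N^{-1/20})$.

(b) By \eqref{eq:exact} with $A=-z$ and $u=1$, the expectation equals $\E\psi(S)$, where
\[
\psi(x):=\max_{r\ge0}\{x\log(r+|z|^2)-Nr\}.
\]
This function is $C^1$ on $(0,\infty)$, with $\psi(N)=NU(z)$ and $\psi''(x)=x^{-1}\mathbf 1\{x>N|z|^2\}$. The variable $S$ has the Gamma law with mean and variance $N$. Both claims follow from Taylor's formula at $N$. At good points, $S$ and $N$ lie on the same side of $N|z|^2$ w.o.p.
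\end{proof}

\subsection{Differentiating along the paths}

We first read off some bounds from Fact~\ref{fact}, at a good point $z$. The function $\omega-\nu\omega/(\omega^2+|z|^2)$ equals $(1-\nu)\rho_z$ at $\omega=\rho_z$. For $\omega\ge\rho_z$ its derivative is
\[
1-\frac{\nu}{\omega^2+|z|^2}+\frac{2\nu\omega^2}{(\omega^2+|z|^2)^2}\gtrsim N^{-\delta}.
\]
Hence, for $\eta>(1-\nu)\rho_z$,
\begin{equation}\label{eq:omega}
0\le\omega-\rho_z\lesssim N^\delta\big(\eta-(1-\nu)\rho_z\big).
\end{equation}
Let $G_k$ and $g_k$ correspond to $(Y_k,\eta_k)$, and let
\[
M_k:=-(Z_k+i\rho_k)^{-1}=\begin{pmatrix}i\rho_k&-\zeta_{z_k}\\-\bar\zeta_{z_k}&i\rho_k\end{pmatrix}.
\]
On both paths,
\begin{equation}\label{eq:size}
(G_k)_{xy}\prec1,\qquad\|G_k\|\prec\ell^{-1},\qquad\sum_y|(G_k)_{xy}|^2=\sum_y|(G_k)_{yx}|^2\prec\ell^{-1}.
\end{equation}
On the long path we also have
\begin{equation}\label{eq:close}
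(G_k-M_k)_{xy}\prec(N\ell)^{-1/3},\qquad g_k-\rho_k\prec(N\ell)^{-1}.
\end{equation}
For $z_k\in\D$ these follow from Fact~\ref{fact}(i), \eqref{eq:omega}, and $GG^*=G^*G=\Im G/\eta$. For $z_k\notin\D$, Fact~\ref{fact}(ii) gives $\|G_k\|\prec1$ and $g_k\prec\eta_0$. Raising $\eta_0$ to $N^{-1/3}$ then changes $G_k$ by $O_\prec(N^{-1/3})$, and we apply Fact~\ref{fact}(i) there.

We use the cumulant expansion in the following form. Let $x$ be a centered random vector of fixed dimension, whose $p$-th moments are $O(N^{-p/2})$. For smooth $\phi$,
\begin{equation}\label{eq:cum}
\begin{split}
\E x_i\phi(x)&=\sum_{m=2}^k\frac1{(m-1)!}\sum_{i_2,\dots,i_m}\kappa(x_i,x_{i_2},\dots,x_{i_m})\,\E\,\partial_{i_2}\cdots\partial_{i_m}\phi(x)\\
&\qquad+O\Big(\E\big[(|x|+N^{-1/2})^{k+1}\sup_{0\le y\le1}|(\nabla^k\phi)(yx)|\big]\Big).
\end{split}
\end{equation}
This follows from Taylor's formula, since the expansion is exact for polynomials of degree less than $k$. By the resolvent identity, \eqref{eq:size} persists uniformly when one entry of $Y_k$ is changed by $O_\prec(N^{-1/2})$. We may therefore use \eqref{eq:size} in the remainder.

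The only quantity that these bounds do not control well enough is
\[
T(Y_1,Y_2):=N^{-1}\Tr G_1^{21}G_2^{12}.
\]
It is estimated in the next lemma, which is proved in Section~\ref{sec:two}.

\begin{lemma}\label{lem:two}
Let $(z_1,z_2)$ be good. On the long path, $\|2\Re T(Y_1,Y_2)+\partial_q\log d_q(z_1,z_2)\|_2\prec\mathcal E_\ell$. On the short path, $\|T(Y_1,Y_2)\|_2\prec N^{5/6}$. If $X$ is real, the same holds with $(Y_2,z_2)$ replaced by $(\bar Y_2,\bar z_2)$ or by $(\bar Y_1,\bar z_1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
Put $w_{ab}:=G^{21}_{ba}$ and $p_{ab}:=-G^{11}_{aa}G^{22}_{bb}$. Since $\Phi=-\log|\det G|$, the determinant formula for a rank two perturbation gives
\begin{equation}\label{eq:entry}
\Phi(Y+xe_ae_b^*,\eta)-\Phi(Y,\eta)=\log\big(|1+xw_{ab}|^2+|x|^2p_{ab}\big),\qquad x\in\mathbf C .
\end{equation}
Let $\partial,\bar\partial$ be the Wirtinger derivatives in the $(a,b)$ entry, acting on $Y_1$ and $Y_2$ simultaneously. Then $\partial\Phi=w_{ab}$, $\partial^2\Phi=-w_{ab}^2$ and $\partial\bar\partial\Phi=p_{ab}$. In general, a derivative of order $m$ is a homogeneous polynomial of degree $m$ in $w_{ab},\bar w_{ab},p_{ab}$, where $p_{ab}$ counts twice.

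Let $F$ be $\Psi_1$ or $\Psi_1^\circ\Psi_2^\circ$, where $\Psi_k^\circ:=\Psi_k-\E\Psi_k\prec1$ by Lemma~\ref{lem:reg}. The derivatives of the centering constants do not contribute to $\partial_q\E F$. By \eqref{eq:cum} with $k=4$, the dependence on $q$ through $\sqrt q\,X$ contributes
\[
\sum_{m=2}^4\frac{q^{m/2-1}}{2(m-1)!\,N^{m/2}}\sum_{j=0}^m\binom mj\kappa_{j,m-j}\sum_{a,b}\E\,\partial^j\bar\partial^{m-j}F+O_\prec(N^{-1/2}).
\]
Here $\kappa_{j,j'}$ is the joint cumulant of $j$ copies of $\chi$ and $j'$ copies of $\bar\chi$. In particular $\kappa_{1,1}=1$, $\kappa_{2,0}=\kappa_{0,2}=\gamma$ and $\kappa_{2,2}=\kappa_4$. When $F$ is the product, a term below that comes from one factor is understood to be multiplied by the other factor.

\emph{Second order.} The operator is $N^{-1}\sum_{a,b}(\partial\bar\partial+\frac\gamma2\partial^2+\frac\gamma2\bar\partial^2)$. Its first part, acting on $\Psi_k$ alone, gives $Ng_k^2$. We combine this with the other dependence on $q$ in \eqref{eq:path}: through $\Gamma_k$, by the heat equation, through $\eta_k$, and through the constant. The sum is a square,
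\[
Ng_k^2-\alpha Ng_k^2-2(1-\alpha)Ng_k\rho_k+(1-\alpha)N\rho_k^2=(1-\alpha)N(g_k-\rho_k)^2 .
\]
It vanishes on the short path and is $O_\prec(N^{-1}\ell^{-2})$ on the long path.

The rest of the operator, acting on $\Psi_k$ alone, gives $-\gamma\Re T(Y_k,\bar Y_k)$. The terms with one derivative on each factor give $2\Re T(Y_1,Y_2)+2\gamma\Re T(Y_1,\bar Y_2)$. On the short path all of these contribute $O_\prec(N^{5/6})$, by Lemma~\ref{lem:two}. On the long path that lemma replaces each $\Re T$ by a constant. A constant times a centered factor has mean zero, so we obtain exactly the stated logarithmic terms.

\emph{Third order.} Every monomial contains either three factors of type $w,\bar w$, or one such factor and one $p$. The factors may come from either matrix. In the first case the sum over $a,b$ is $O_\prec(N/\ell)$, because $w_{ab}\prec1$ and $\sum_{a,b}|w_{ab}|^2\prec N/\ell$. In the second case the sum is a bilinear form of an off-diagonal block of $G_k$, evaluated on two vectors of diagonal entries. It is $O_\prec(N\|G_k\|)=O_\prec(N/\ell)$. The third order thus contributes $O_\prec(N^{-1/2}\ell^{-1})$, which is acceptable on both paths.

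\emph{Fourth order.} These terms are $O_\prec(1)$, which suffices on the short path. On the long path, $N^{-2}\sum_{a,b}|w_{ab}|\prec(N\ell)^{-1/2}$ and $p_{ab}=\rho_k^2+O_\prec((N\ell)^{-1/3})$. Up to an error $O_\prec(\mathcal E_\ell)$, we may thus replace the right side of \eqref{eq:entry} by $\log(1+|x|^2\rho_k^2)$. Only $\frac12q\kappa_4\,\E\,\partial^2\bar\partial^2F$ survives. Here $\partial^2\bar\partial^2F$ becomes $-2\rho_1^4$ for the mean, and $4\rho_1^2\rho_2^2-2\rho_1^4\Psi_2^\circ-2\rho_2^4\Psi_1^\circ$ for the covariance. Taking expectations gives the stated $\kappa_4$ terms.
\end{proof}

\subsection{Products of two resolvents}\label{sec:two}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
In all three cases call the two matrices $Y_k=\Xi_k-z_k$. We use only that each $Y_k$ obeys the bounds above, that $|z_1-z_2|\ge N^{-\delta}$, and that the pairs $(\Xi_{1,ab},\Xi_{2,ab})$ are i.i.d.\ with
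\[
\E|\Xi_{k,ab}|^2=\nu/N,\qquad\E\,\Xi_{1,ab}\bar\Xi_{2,ab}=q/N .
\]
For a $2N\times2N$ matrix $R$, let $[R]$ be the $2\times2$ matrix with entries $N^{-1}\Tr R^{jk}$, and let $\|R\|_\hs^2:=N^{-1}\Tr RR^*$. For a $2\times2$ matrix $A$, let $\mathcal SA:=\diag(A_{22},A_{11})$, and let $|A|$ be its Euclidean norm. With $P:=\diag(1,0)$, put
\[
R:=G_1PG_2,\qquad \Lambda:=[R]-M_1(P+q\,\mathcal S[R])M_2 .
\]
Then $T=[R]_{22}$.

\emph{Step 1: the linear system.} Write $\mu:=\zeta_{z_1}\bar\zeta_{z_2}$ and $p:=\rho_1\rho_2$. The diagonal entries in the definition of $\Lambda$ read
\[
\begin{pmatrix}1-q\mu&qp\\qp&1-q\bar\mu\end{pmatrix}\begin{pmatrix}[R]_{11}\\ [R]_{22}\end{pmatrix}=\begin{pmatrix}-p+\Lambda_{11}\\\bar\mu+\Lambda_{22}\end{pmatrix}.
\]
The determinant is $d_q=d_q(z_1,z_2)$. The off-diagonal entries of $[R]$ are determined by the diagonal ones and by $\Lambda$. By \eqref{eq:dlow},
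\begin{equation}\label{eq:solve}
[R]\prec1+|\Lambda|,\qquad T=\frac{\bar\mu-q|\mu|^2+qp^2}{d_q}+O_\prec(|\Lambda|).
\end{equation}
Twice the real part of the fraction is $-\partial_q\log d_q$.

\emph{Step 2: a second moment bound.} Consider either the long path or the following \emph{auxiliary case}: $Y_1,Y_2$ are on the short path, $z_1,z_2\in\D$, but $\eta_1=\eta_2=\ell:=N^{-5/6}$. In the auxiliary case \eqref{eq:size} and \eqref{eq:close} again follow from Fact~\ref{fact}(i) and \eqref{eq:omega}. With $h^2:=\E\|R\|_\hs^2$, we claim that
\begin{equation}\label{eq:Lambda}
\|\Lambda\|_2\prec\frac{h}{N\sqrt\ell}+\frac1{\sqrt N\,\ell}+\frac1{N^{3/4}\ell^{3/2}}+\frac1{(N\ell)^{1/3}} .
\end{equation}

Let $W:=\left(\begin{smallmatrix}0&\Xi_1\\\Xi_1^*&0\end{smallmatrix}\right)$. The resolvent identity gives $G_1=M_1-M_1(W+i\rho_1-i\eta_1)G_1$. Multiply by $PG_2$ and take block traces. By \eqref{eq:close}, both $[G_2]-M_2$ and $\rho_1-\eta_1-\nu g_1$ are $O_\prec((N\ell)^{-1/3})$. Together with \eqref{eq:solve} this yields
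\[
\Lambda=-M_1\Theta+O_\prec\big((N\ell)^{-1/3}(1+|\Lambda|)\big),\qquad\Theta:=[WR]+i\nu g_1[R]+q(\mathcal S[R])[G_2].
\]
Pair this equation with $\Lambda$ and take expectations. The error proportional to $\E|\Lambda|^2$ can be absorbed on the left, because $N\ell\ge N^{1/10}$. It remains to bound $\E\,\Theta\phi$, where $\phi$ is an entry of $\bar\Lambda$. We have
\[
[WR]_{1j}=\frac1N\sum_{a,b}\Xi_{1,ab}R^{2j}_{ba},\qquad[WR]_{2j}=\frac1N\sum_{a,b}\bar\Xi_{1,ab}R^{1j}_{ab}.
\]
Apply \eqref{eq:cum} with $k=2$ to the pair $(\Xi_{1,ab},\Xi_{2,ab})$. We list the resulting terms for the first row; the second row is symmetric.

\begin{enumerate}
\item The derivatives of $R^{2j}_{ba}$ in $\bar\Xi_{1,ab}$ and $\bar\Xi_{2,ab}$ are $-(G_1^{22})_{bb}R^{1j}_{aa}$ and $-R^{22}_{bb}(G_2^{1j})_{aa}$. Their coefficients are $\nu/N$ and $q/N$. After summation they cancel the last two terms of $\Theta_{1j}$ exactly.

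\item Its derivatives in $\Xi_{1,ab}$ and $\Xi_{2,ab}$ are $-(G_1^{21})_{ba}R^{2j}_{ba}$ and $-R^{21}_{ba}(G_2^{2j})_{ba}$, with coefficients $O(1/N)$. By Cauchy--Schwarz and $\|G_k\|_\hs\prec\ell^{-1/2}$, they contribute $O_\prec(h\|\Lambda\|_2/(N\sqrt\ell))$.

\item A first derivative of $\phi$ is $N^{-1}$ times a bounded linear combination of $(a,b)$ or $(b,a)$ entries of blocks of $RAG_1$ and $G_2AR$, or of their conjugates. Here $A$ ranges over the $2\times2$ matrix units. These matrices have $\hs$-norm $O_\prec(\|R\|_\hs/\ell)$. By Cauchy--Schwarz these terms contribute $O_\prec(h^2/(N^2\ell))$.

\item By \eqref{eq:size}, an entry of a product of $m$ resolvents, separated by bounded matrices, is $O_\prec(\ell^{1-m})$. Hence the entries of $R$ and their first two derivatives are $O_\prec(\ell^{-1})$. The first two derivatives of $\phi$ are $O_\prec(N^{-1}\ell^{-2})$, and this also bounds the change of $\phi$ inside the supremum in \eqref{eq:cum}. The remainders therefore add up to $O_\prec\big(N^{-1/2}\ell^{-1}(\|\Lambda\|_2+N^{-1}\ell^{-2})\big)$.
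\end{enumerate}
Altogether,
\[
\|\Lambda\|_2^2\prec\|\Lambda\|_2\Big(\frac h{N\sqrt\ell}+\frac1{\sqrt N\,\ell}+\frac1{(N\ell)^{1/3}}\Big)+\frac{h^2}{N^2\ell}+\frac1{N^{3/2}\ell^3},
\]
which proves \eqref{eq:Lambda}. On the long path, \eqref{eq:size} gives $h\prec\ell^{-3/2}$, and so $\|\Lambda\|_2\prec\mathcal E_\ell$. By \eqref{eq:solve}, this is the first claim of the lemma.

\emph{Step 3: the short path.} Let $\ell=N^{-5/6}$ for the rest of the proof. In the auxiliary case,
\[
\|R\|_\hs^2=\frac1N\Tr(Y_1Y_1^*+\ell^2)^{-1}(Y_2Y_2^*+\ell^2)^{-1}=-\frac{[R]_{11}}{\ell^2}.
\]
Thus $h^2\prec\ell^{-2}(1+\|\Lambda\|_2)$, and \eqref{eq:Lambda} becomes $\|\Lambda\|_2\prec N^{1/4}(1+\|\Lambda\|_2)^{1/2}+N^{1/2}$. It follows that $\|[R]\|_2\prec N^{1/2}$.

Take singular value decompositions $Y_1=\sum_i\lambda_iu_iv_i^*$ and $Y_2=\sum_j\lambda_j'u_j'(v_j')^*$. The trace formula above gives
\[
\sum_{\lambda_i,\lambda_j'\le\ell}|\langle u_i,u_j'\rangle|^2\le4N\ell^2|[R]_{11}|.
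\]
The same argument for the transposed matrices bounds the right singular vectors. With $o_{ij}:=|\langle u_i,u_j'\rangle|^2+|\langle v_i,v_j'\rangle|^2$, we obtain
\begin{equation}\label{eq:overlap}
\Big\|\sum_{\lambda_i,\lambda_j'\le\ell}o_{ij}\Big\|_2\prec N^{-1/6}.
\end{equation}
This also holds if some $z_k$ lies outside $\D$, since the sum is then empty w.o.p.\ by Fact~\ref{fact}(ii).

Now return to $\eta_1=\eta_2=\eta_0$, and put $k(\lambda):=\lambda/(\lambda^2+\eta_0^2)$. Then
\[
|T|\le\frac1N\sum_{i,j}k(\lambda_i)k(\lambda_j')\,o_{ij}.
\]
Since $k\le1/\eta_0\prec N$, the pairs in \eqref{eq:overlap} contribute $O_\prec(N^{5/6})$ in $L^2$. For the pairs with $\lambda_j'>\ell$, use $k(\lambda_j')\le N^{5/6}$, $\sum_jo_{ij}=2$, and
\[
\frac1N\sum_ik(\lambda_i)\lesssim\int_{\eta_0}^\infty\frac{g_1(\eta)}{\eta}\,d\eta\prec1 .
\]
They also contribute $O_\prec(N^{5/6})$. The pairs with $\lambda_i>\ell$ are treated symmetrically.
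\end{proof}

\end{document}
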